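# WORST-CASE SIZE OF THE LIMITING WEIGHTS OF TANH NETWORKS FOR CYCLIC AND ALMOST CYCLIC LEARNING WITH PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weight decay with coefficient $\lambda$ confines the global minimizers of the error to a ball of radius $O(\lambda^{-1/2})$. This paper determines how much larger the limits of cyclic and almost cyclic learning can be. We consider tanh networks with squared error and a linear or tanh output. The worst case is taken over initial weights and over training sets, which may depend on $\lambda$, with inputs and targets of norm at most one. For $L$ hidden layers and a fixed width bound $n\ge L+1$, the exact order as $\lambda\to0$ is $\lambda^{-(3/2)^L/2}$. It is attained at a strict local minimizer which, for small Robbins–Monro learning rates, attracts an open set of initial weights under every sample order. For one hidden layer of unrestricted width, the exact exponent of $1/\lambda$ is $3/2$ for arbitrary limits, $7/6$ for local minimizers, and $5/6$ for local minimizers with at most a fixed number $J\ge33$ of samples. For two hidden layers and small $\lambda$, arbitrary limits have no width-independent bound.

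*Keywords:* Weight decay, Backpropagation, Boundedness, Local minimizer, Lower bound

## 1. Introduction

Backpropagation is often implemented by updating the weights after each sample. In cyclic learning the samples keep one order, and in almost cyclic learning they are permuted in every cycle [2]. A weight decay penalty [3] is commonly added, since the size of the weights controls generalization bounds [4].

The penalty also removes the need to assume bounded weights in a convergence proof. This was shown for online learning in [5, 6]. Wang, Wu and Zurada [1] treated cyclic and almost cyclic learning with penalty (CBP-P and ACBP-P) from an arbitrary initial weight. They bound the output weights first, and then use that bound for the hidden weights. Their constant is left unspecified. For a tanh output and $n$ hidden neurons, their argument gives the eventual bound $O(\sqrt n\,\lambda^{-2})$. Repeated through $L$ hidden layers of fixed width, it gives $O(\lambda^{-2^L})$.

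One might expect the true order to be $\lambda^{-1/2}$. Comparison with the zero network gives this bound for global minimizers. For homogeneous activations it also holds at differentiable stationary points, because all layers then have the same norm (cf. [7]). Other results on regularized networks restrict attention to stationary points of small norm [8] or of bounded objective value [9]. Suboptimal local minimizers of unpenalized sigmoidal networks are constructed in [10, 11, 12]. To our knowledge, the largest possible size of a limit under weight decay has not been determined.

We show how far the bound of [1] can be improved for normalized training sets. The contributions are the following.

1) *At fixed width $n\ge L+1$, the exponent $2^L$ can be lowered to $\frac12(3/2)^L$ and no further.*

The doubly exponential loss in the layer-by-layer argument is therefore real. It occurs at strict local minimizers whose penalized error exceeds that of the zero network by an unbounded factor.

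2) *For one hidden layer, all limits have norm $O(\lambda^{-3/2})$, independently of the width, and this is sharp.*

This removes the factor $\sqrt n$ and lowers the exponent. We also show that the dependence on width cannot be removed for two hidden layers.

3) *For one hidden layer, the worst-case size of local minimizers is found jointly in $\lambda$, the width $n\ge3$ and the sample bound $J\ge33$.*

For any fixed $\delta>0$ and small $\lambda$, the bounds agree up to constants when $\min\{n,J\}\le\lambda^{-7/3+\delta}$. Beyond that range they agree in exponent.

**Remark:** Our constructions choose the weights first and then solve for the targets, as in Ding, Li and Sun [12]. Replication of neurons goes back to Fukumizu and Amari [10]. The additional task here is to balance a very large penalty by bounded residuals while keeping the Hessian positive. We do this by placing the samples where large neurons almost cancel.

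Section 2 fixes the algorithms and Section 3 states the theorems. Section 4 describes the examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Algorithm Description

Let $g=\tanh$, acting componentwise, and let the output activation $f$ be the identity or $\tanh$. Both choices occur in the simulations of [1]. We number the layers from the output:

$$\mathbf h_{L+1}=\mathbf x,\qquad \mathbf z_l=W_l\mathbf h_{l+1}\ \ (0\le l\le L),\qquad \mathbf h_l=g(\mathbf z_l)\ \ (1\le l\le L).\tag{1}$$

Here $S=\mathbf z_0$ is a scalar and the output is $f(S)$. As in [1], there are no separate bias terms. Put $\mathbf w=(W_0,\dots,W_L)$. Weights are measured in the Euclidean (Frobenius) norm. For $L=1$ we write $S=\sum_{i=1}^nu_i\,g(\mathbf v_i\cdot\mathbf x)$.

The training set is $\{\mathbf x^j,O^j\}_{j=0}^{J-1}\subset\mathbb R^p\times\mathbb R$, and $\langle\cdot\rangle$ denotes the average over it. For each sample define

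$$\ell(S)=\tfrac12(O-f(S))^2,\qquad r=-\ell'(S)=(O-f(S))f'(S).$$

We call $r$ the residual. Let $E_j$ be $\ell(S)+\lambda\|\mathbf w\|^2$ evaluated on sample $j$, and put

$$E(\mathbf w)=\langle\ell(S)\rangle+\lambda\|\mathbf w\|^2.\tag{2}$$

### 2.1. Cyclic Learning with Penalty (CBP-P)

In cycle $m$ the updates are

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j(\mathbf w^{mJ+j}),\qquad j=0,\dots,J-1.\tag{3}$$

### 2.2. Almost Cyclic Learning with Penalty (ACBP-P)

Each cycle uses its own permutation $\pi_m$, which may be arbitrary:

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_{\pi_m(j)}(\mathbf w^{mJ+j}).\tag{4}$$

These are the updates of [1]. They apply the full decay at every sample, so the function they descend is (2). If the errors are summed, as in [1, Eq. (3)], the penalty coefficient must be read as $J\lambda$.

## 3. Summary of Main Results

We use two assumptions:

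(A1) $\|\mathbf x^j\|\le1$ and $|O^j|\le1$ for all $j$, and $0<\lambda\le1$;

(A2) $\eta_m>0$, $\sum_m\eta_m=\infty$, $\sum_m\eta_m^2<\infty$.

Call a stationary point $\mathbf w^*$ of $E$ *attainable* if there is $\bar\eta>0$ such that $\mathbf w^0=\mathbf w^*$ implies $\mathbf w^m\to\mathbf w^*$, for all orders and all rates $\eta_m\le\bar\eta$ satisfying (A2). This is not automatic, since individual updates move $\mathbf w^*$. Call it *attracting* if $\nabla^2E(\mathbf w^*)$ is positive definite and the same convergence holds for every $\mathbf w^0$ in a neighborhood. Set $\sigma_l=\frac12(3/2)^l$ and

$$\begin{aligned}
\Gamma_0(n)&=\min\{n^{1/2}\lambda^{-3/2},\ \lambda^{-3}\},\\
\Gamma_1(n)&=\min\{n^{1/4}\lambda^{-5/4},\ \lambda^{-5/3}\},\\
\Gamma_2(n)&=\min\{n^{1/2}\lambda^{-3/2},\ n^{1/4}\lambda^{-7/4},\ \lambda^{-7/3}\}.
\end{aligned}\tag{5}$$

**Theorem 3.1.** *Let (A1) and (A2) hold, and let every hidden layer have at most $n$ neurons. For all initial weights and orders,*

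$$\limsup_{m\to\infty}\|W_l^m\|\le(\sqrt n/\lambda)^{\sigma_l},\qquad 0\le l\le L.\tag{6}$$

*Now let $L=1$. With an absolute constant $C$,*

$$\limsup_{m\to\infty}\|\mathbf w^m\|^2\le C\,\Gamma_0(n),\tag{7}$$

*and every stationary point with positive semidefinite Hessian satisfies*

$$\|\mathbf w^*\|^2\le C\big(\Gamma_1(n)+\Gamma_2(\min\{n,J\})\big).\tag{8}$$

*For fixed orders and rates $\eta_m<1/3$, and for almost every $\mathbf w^0$, the limit of $\{\mathbf w^m\}$ satisfies (8) whenever it exists.*

**Theorem 3.2.** *For each $L\ge1$ there are $c,\lambda_0>0$ such that the following holds for all $\lambda\le\lambda_0$. The network with hidden widths $2,3,\dots,L+1$ has a training set satisfying (A1), with $O(L^3)$ samples, and an attracting point with*

$$\|W_l^*\|\ge c\lambda^{-\sigma_l},\qquad 0\le l\le L.\tag{9}$$

*For $L=2$ and every integer $N\ge1$, the network with hidden widths $2N^2,3N$ has a training set of 17 samples satisfying (A1) and an attainable point with*

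$$\|\mathbf w^*\|\ge c\sqrt N\,\lambda^{-9/8}.\tag{10}$$

**Theorem 3.3.** *Let $L=1$. There are $c,\lambda_0>0$ such that, for all $\lambda\le\lambda_0$ and $n\ge3$, some training set of 33 samples satisfying (A1) has an attainable point with*

$$\|\mathbf w^*\|^2\ge c\,\Gamma_0(n).\tag{11}$$

*For each $\delta\in(0,1/3]$ there are $c_\delta,\lambda_\delta>0$ such that, for all $\lambda\le\lambda_\delta$, $n\ge3$ and $J\ge33$, some training set of at most $J$ samples satisfying (A1), in a suitable input dimension, has an attracting point with*

$$\|\mathbf w^*\|^2\ge c_\delta\big(\Gamma_1(n)+\Gamma_2(\min\{n,J,\lambda^{-7/3+\delta}\})\big).\tag{12}$$

For one hidden layer, the worst-case exponent of $1/\lambda$ in $\|\mathbf w^*\|$ is thus as follows.

| Width | Bound on the number of samples | Local minimizers | All limits |
|---|---|---|---|
| fixed, at least 3 | at least 33, or none | $3/4$ | $3/4$ |
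| unrestricted | fixed, at least 33 | $5/6$ | $3/2$ |
| unrestricted | none | $7/6$ | $3/2$ |

## 4. Examples

This section specifies the weights and inputs. The residuals are chosen in the Appendix, and the targets are then defined by

$$O=f(S)+r/f'(S).\tag{13}$$

If $|S|,|r|\le1/4$, then $|O|\le1$ and $\ell''(S)=f'(S)^2-(O-f(S))f''(S)\ge1/2$ for both choices of $f$.

### 4.1. Example 1: A deep network.

Put $\boldsymbol\kappa_l=(1,\frac12,\dots,\frac1{l+1})^T$. For $l<L$, let $A_l$ be an $(l+1)\times(l+2)$ matrix with orthonormal rows and $A_l\boldsymbol\kappa_{l+1}=0$. Let $A_L=I_{L+1}$. For large numbers $R_0,\dots,R_L$, take

$$W_l^*=R_lA_l.$$

Each $\mathbf t=(t_0,\dots,t_L)\in(-\frac14,\frac14)^{L+1}$ defines an input through

$$\mathbf z_0=t_0,\qquad \mathbf h_l=t_l\boldsymbol\kappa_l+\frac{A_{l-1}^T\mathbf z_{l-1}}{R_{l-1}},\qquad \mathbf z_l=\operatorname{artanh}\mathbf h_l,\qquad \mathbf x=\frac{\mathbf z_L}{R_L}.\tag{14}$$

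When all $R_l$ exceed a constant $R_*(L)\ge1$, the entries of $\mathbf h_l$ lie in $[-\frac12,\frac12]$ and $\|\mathbf x\|\le1$. The forward pass (1) reproduces (14), so $S=t_0$. Each hidden vector lies close to the kernel of the next weight matrix. Hence no neuron saturates, while the backpropagated signal gains a factor $R_l$ at every layer.

### 4.2. Example 2: A wide network with one hidden layer.

Fix an integer $k\ge0$ and write $\mathbf y=(y_1,y_2,y_3,\tau_1,\dots,\tau_k)$. Let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs. For $a\in\{1,2,3\}$ and $T\subset\{1,\dots,k\}$, put $\varepsilon_T=\prod_{b\in T}\varepsilon_b$ and

$$F^i_{a,T}(\mathbf y)=\mathbb E\Big[\varepsilon_T\,g^{(i)}\Big(y_a+\sum_b\tau_b\varepsilon_b\Big)\Big],\qquad F_a=F^0_{a,\emptyset},\qquad H=F_1+F_2+F_3.$$

Near the origin, $\{H=0\}$ is an analytic graph over a ball in the variables $(y_1,y_2,\boldsymbol\tau)$. Let $Z$ be such a graph contained in the unit ball.

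*Neurons.* There are three clusters of $N$ neurons, indexed by $(a,q)$. The remaining $n-3N$ neurons have zero weights.

If $k=0$, then $N$ is arbitrary, $K=1$, and $\boldsymbol\nu_{a,q}=\mathbf e_a\in\mathbb R^3$.

If $k\ge1$, let $P\ge2$ be a power of two, $K=P-1$ and $N=P^k$. Delete the constant row of the Sylvester–Hadamard matrix of order $P$, and normalize the columns to unit vectors $\boldsymbol\omega_1,\dots,\boldsymbol\omega_P\in\mathbb R^K$. For $q\in\{1,\dots,P\}^k$ put

$$\boldsymbol\nu_{a,q}=(\mathbf e_a,\boldsymbol\omega_{q_1},\dots,\boldsymbol\omega_{q_k}).$$

Let $\alpha=\alpha(k)>0$ be small, $\lambda\le\alpha$ and $0<\beta\le\alpha$. Define

$$u=\sqrt{\frac{\alpha}{\lambda N}},\qquad M=Nu\ge1,\qquad s^2=\frac{u\beta}{2\lambda}.\tag{15}$$

Neuron $(a,q)$ has output weight $u$ and input weight $s\boldsymbol\nu_{a,q}$. Thus $\|\mathbf w^*\|^2\ge3Ns^2$.

*Inputs.* We use base points $\mathbf y^1,\dots,\mathbf y^{J_0}\in Z$, chosen in Appendix C and depending only on $k$, and one further point

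$$\mathbf y^0=\big(0,0,\operatorname{artanh}\tfrac1{4M},0,\dots,0\big).$$

For every base point and all $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k\in\{\pm\sqrt K\mathbf e_1,\dots,\pm\sqrt K\mathbf e_K\}$, include the input

$$\mathbf x=\mathbf X/s,\qquad \mathbf X=(y_1,y_2,y_3,\tau_1\boldsymbol\xi_1,\dots,\tau_k\boldsymbol\xi_k).$$

There are $(J_0+1)(2K)^k$ samples, and $\|\mathbf x\|\le1$ if $s^2\ge K$. For fixed $\boldsymbol\xi_b$, half of the numbers $\boldsymbol\omega_1\cdot\boldsymbol\xi_b,\dots,\boldsymbol\omega_P\cdot\boldsymbol\xi_b$ equal $1$ and half equal $-1$. Therefore $S=MH(\mathbf y)$, which is $1/4$ at $\mathbf y^0$ and $0$ at the other base points.

## 5. Conclusions

For tanh networks, the boundedness theorem of [1] can be sharpened to (6)–(8), and the examples show that these exponents are optimal. In particular, a theorem valid from arbitrary initial weights, or even from almost all of them, cannot give a bound $O(\lambda^{-1/2})$ uniformly over normalized data.

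The lower bounds are worst-case statements. The training sets depend on $\lambda$, and we do not claim that small initial weights reach these minimizers. The growth for a single fixed training set is not determined here, nor is a possible subpolynomial correction to the order $\lambda^{-7/6}$.

## Appendix

Subsection A proves the upper bounds, and Subsections B and C analyze the two examples. Dots denote derivatives along a straight line in weight space, so that

$$\ddot E=\langle\ell''\dot S^2\rangle-\langle r\ddot S\rangle+2\lambda\|\dot{\mathbf w}\|^2.\tag{16}$$

*Lemma 1 (Ax [15]):* Let $y_1,\dots,y_d$ be complex power series in several variables, without constant terms and linearly independent over $\mathbb Q$. Then the transcendence degree of $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ over $\mathbb C$ is at least $d$ plus the rank of their Jacobian matrix.

The next lemma collects standard facts in the form we need. Part (a) follows [1], and part (c) is a saddle avoidance statement of the kind proved in [13, 14].

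*Lemma 2:* Assume (A1) and (A2).

(a) The sequence $\{\mathbf w^m\}$ is bounded and $\nabla E(\mathbf w^m)\to0$.

(b) A stationary point with positive definite Hessian is attracting. If a linear subspace is invariant under all updates, then a stationary point of the restriction of $E$ with positive definite restricted Hessian is attainable.

(c) Let $L=1$, and fix the orders and rates $\eta_m<1/3$. The initial weights leading to a limit whose Hessian has a negative eigenvalue form a null set.

*Proof:* (a) Eventually $\eta_m(2\lambda+n)\le1$. For a linear output, $\mathbf u=W_0^T$ is updated to

$$\mathbf u^+=\big((1-2\lambda\eta_m)I-\eta_m\mathbf h_1\mathbf h_1^T\big)\mathbf u+\eta_mO\mathbf h_1.$$

For a tanh output, $|r|\le2$. In both cases $\|\mathbf u^+\|\le(1-2\lambda\eta_m)\|\mathbf u\|+2\sqrt n\,\eta_m$, so $\mathbf u$ and $r$ stay bounded. Once $W_0,\dots,W_{l-1}$ are bounded, so is the gradient of $\ell$ with respect to $W_l$, and the same type of inequality bounds $W_l$.

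On bounded sets, uniformly in the order, the map performed by cycle $m$ satisfies

$$\mathcal T_m=\mathrm{id}-J\eta_m\nabla E+O(\eta_m^2)\quad\text{in the } C^1\text{ norm}.\tag{17}$$

Put $a_m=\|\nabla E(\mathbf w^{mJ})\|$. Cycle $m$ changes $E$ by $-J\eta_ma_m^2+O(\eta_m^2)$, so $\sum\eta_ma_m^2<\infty$. Also $|a_{m+1}-a_m|=O(\eta_m)$. Under (A2) these two facts imply $a_m\to0$ [1, Lemma 2]. The movement within a cycle tends to zero, which proves (a).

(b) In a small ball about $\mathbf w^*$, taken in the subspace if there is one, (17) gives

$$\|\mathcal T_m(\mathbf w)-\mathbf w^*\|\le(1-c\eta_m)\|\mathbf w-\mathbf w^*\|+C\eta_m^2.$$

For small $\bar\eta$ the ball is invariant, and (A2) gives convergence.

(c) Let $\mathbf w^\circ$ be a stationary point with a negative Hessian eigenvalue, and let $-\gamma$ be the negative eigenvalue closest to zero. Split vectors as $\mathbf d_-+\mathbf d_+$ along the negative and nonnegative eigenspaces. On a small open ball $B$ about $\mathbf w^\circ$ and for large $m$, the derivative of $\mathcal T_m$ differs from $I-J\eta_m\nabla^2E(\mathbf w^\circ)$ by at most $J\eta_m\gamma/4$ in operator norm.

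Suppose the difference of two distinct points of $B$ satisfies $\|\mathbf d_-\|\ge\|\mathbf d_+\|$. Then $\mathcal T_m$ preserves this inequality and multiplies $\|\mathbf d_-\|$ by at least $1+J\eta_m\gamma/2$. By (A2), the two trajectories cannot both remain in $B$. The points whose trajectories remain in $B$ from a given late cycle onward therefore lie on a Lipschitz graph of positive codimension, which is null.

Each update is analytic. Its derivative at $0$ is invertible, because $\nabla^2E_j(0)$ has operator norm at most $2\lambda+1\le3$. Its Jacobian determinant is thus nonzero almost everywhere, so preimages of null sets are null. Countably many balls $B$ cover all such points $\mathbf w^\circ$, and (c) follows. ∎

### A. Upper Bounds

By Lemma 2(a) and (c), it suffices to estimate stationary points.

**Proof of (6) and (7):** Note that $|zg'(z)|\le1/2$. Stationarity under scaling of $W_0$ gives $2\lambda\|W_0\|^2=\langle rS\rangle$. We have $rS\le1$ for both outputs, so $\|W_0\|^2\le1/\lambda$.

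Moreover $\langle|r|\rangle\le2$. This is immediate for a tanh output. For a linear output, $O=r+S$ and $\langle rS\rangle\ge0$ give $\langle r^2\rangle\le1$.

Scaling $W_l$ for $l\ge1$ gives

$$2\lambda\|W_l\|^2=\Big\langle r\,\frac{\partial S}{\partial\mathbf h_l}\cdot\operatorname{diag}(g'(\mathbf z_l))\,\mathbf z_l\Big\rangle\le\sqrt n\prod_{i<l}\|W_i\|.$$

Since $2\sigma_l=1+\sum_{i<l}\sigma_i$, induction proves (6).

For $L=1$, put $s_i=\|\mathbf v_i\|$, $z_i=\mathbf v_i\cdot\mathbf x$ and $\beta_i=\langle rz_ig'(z_i)\rangle$. The equation $2\lambda\mathbf v_i=u_i\langle rg'(z_i)\mathbf x\rangle$ yields

$$s_i\le|u_i|/\lambda,\qquad 2\lambda s_i^2=u_i\beta_i\le|u_i|.\tag{18}$$

For any set $I$ of neurons, Hölder's inequality gives

$$\sum_{i\in I}|u_i|^t\le|I|^{1-t/2}\lambda^{-t/2},\qquad 1\le t\le2.\tag{19}$$

Summing the two resulting bounds on $s_i^2$ proves (7). ∎

**Proof of (8):** Consider the directions $\dot u_i=a_i$, $\dot{\mathbf v}_i=b_i\mathbf v_i$. Then $\ddot E=\langle\ell''\dot S^2\rangle+\sum_iQ_i$, where

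$$Q_i=2\lambda a_i^2-2\beta_ia_ib_i+\big(2\lambda s_i^2-u_i\langle rz_i^2g''(z_i)\rangle\big)b_i^2.$$

Put $\zeta_i=\min\{1,s_i^2\}\le\min\{1,s_i\}$. We have $|\langle rz_i^2g''(z_i)\rangle|\le C\zeta_i$.

Call neuron $i$ *regular* if $Q_i$ is positive semidefinite. At most $J$ neurons are irregular. Otherwise, a nontrivial combination of negative directions of $J+1$ neurons would have $\dot S=0$ on every sample, and hence $\ddot E<0$.

For a regular neuron, the discriminant of $Q_i$ and (18) give

$$s_i^4\le u_i^2s_i^2+C|u_i|^3\zeta_i/\lambda.$$

Thus $s_i^2\le2u_i^2$ or $s_i^4\le C|u_i|^3\zeta_i/\lambda$. Using the two bounds on $\zeta_i$, we get

$$s_i^2\le2u_i^2+C\min\{|u_i|^{3/2}\lambda^{-1/2},\ u_i^2\lambda^{-2/3}\}.$$

By (19), the regular neurons contribute at most $C\Gamma_1(n)$.

For an arbitrary neuron, vary that neuron alone. Since $\ell''\le3$, we have $Q_i+6(a_i^2+u_i^2\zeta_ib_i^2)\ge0$. Hence $\beta_i^2\le C(\lambda s_i^2+u_i^2+|u_i|\zeta_i)$. By (18), either $s_i^2\le Cu_i^2/\lambda$ or $s_i^4\le C|u_i|^3\zeta_i/\lambda^2$. Together with $s_i^2\le|u_i|/\lambda$, each alternative implies

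$$s_i^2\le C\min\{|u_i|\lambda^{-1},\ |u_i|^{3/2}\lambda^{-1},\ u_i^2\lambda^{-4/3}\}.$$

By (19), the irregular neurons contribute at most $C\Gamma_2(\min\{n,J\})$. Finally, $\|\mathbf u\|^2\le1/\lambda\le\Gamma_1(n)$. ∎

### B. Analysis of Example 1

Constants in this subsection depend only on $L$. Put $D_0=1$ and $D_l=R_0\cdots R_{l-1}$. Then $\partial S/\partial\mathbf z_l=D_l\mathbf d_l$, where

$$\mathbf d_0=1,\qquad \mathbf d_l=\operatorname{diag}(1-\mathbf h_l^2)A_{l-1}^T\mathbf d_{l-1}.$$

Every direction in weight space can be written uniquely as

$$\dot W_l=\frac1{D_l}\Big(R_lB_lA_l+\frac{\mathbf b_l\boldsymbol\kappa_{l+1}^T}{\|\boldsymbol\kappa_{l+1}\|^2}\Big),$$

with square matrices $B_l$ and vectors $\mathbf b_l$, the term $\mathbf b_L$ being absent. Let $\theta$ collect their entries. By (14),

$$\dot W_l\mathbf h_{l+1}=\frac{B_l\mathbf z_l+t_{l+1}\mathbf b_l}{D_l},\qquad \dot S=\sum_{l=0}^L\mathbf d_l\cdot(B_l\mathbf z_l+t_{l+1}\mathbf b_l).\tag{20}$$

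*Lemma 3:* In the limit $\min_lR_l\to\infty$, the expression for $\dot S$ vanishes identically in $\mathbf t$ only if $\theta=0$.

*Proof:* In the limit, $\mathbf h_l=t_l\boldsymbol\kappa_l$. We first show by induction that the components of $\mathbf d_l$ are linearly independent polynomials in $t_1,\dots,t_l$. If $\mathbf c\cdot\mathbf d_l\equiv0$, then the coefficients of $1$ and $t_l^2$ give

$$A_{l-1}\mathbf c=0,\qquad A_{l-1}\operatorname{diag}(\boldsymbol\kappa_l)^2\mathbf c=0.$$

The kernel of $A_{l-1}$ is spanned by $\boldsymbol\kappa_l$, whose entries are positive and distinct. Hence $\mathbf c=0$.

Now suppose $\dot S\equiv0$. Only $B_0t_0$ involves $t_0$, so $B_0=0$. As a function of $t_l$ with $l\ge1$, $\dot S$ is a polynomial plus

$$\sum_{i=1}^{l+1}(B_l^T\mathbf d_l)_i\operatorname{artanh}(t_l/i).$$

Analytic continuation around $t_l=i$ changes only the $i$-th inverse hyperbolic tangent, by a nonzero constant. Thus $B_l^T\mathbf d_l\equiv0$, and $B_l=0$. What remains is $\sum_lt_{l+1}\mathbf d_l\cdot\mathbf b_l\equiv0$. Taking the variables $t_L,t_{L-1},\dots,t_1$ in turn gives $\mathbf b_l=0$ for all $l$. ∎

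**Proof of (9):** We allow a penalty $\sum_l\lambda_l\|W_l\|^2$ with $\lambda_l>0$, and suppose that

$$2\lambda_lR_l^2=\beta D_l,\qquad R_l\ge R_*,\qquad 0\le l\le L.\tag{21}$$

The first variation of the penalty is then $\beta\sum_l\operatorname{tr}B_l$.

By Lemma 3, choose $J=\dim\theta=O(L^3)$ values of $\mathbf t$ for which the limiting map $\theta\mapsto(\dot S(\mathbf x^j))_j$ is invertible. After increasing $R_*$, the actual maps have uniformly bounded inverses. Therefore $\langle\dot S^2\rangle\ge c\|\theta\|^2$, and there are residuals $|r_j|\le C\beta$ with

$$\langle r\dot S\rangle=\beta\sum_l\operatorname{tr}B_l\quad\text{for every }\theta.$$

For small $\beta$, the targets (13) satisfy (A1) and make $\mathbf w^*$ stationary.

For the second variation, we have $\dot{\mathbf h}_{L+1}=\ddot{\mathbf h}_{L+1}=0$ and

$$\dot{\mathbf z}_l=\dot W_l\mathbf h_{l+1}+W_l\dot{\mathbf h}_{l+1},\qquad \ddot{\mathbf z}_l=2\dot W_l\dot{\mathbf h}_{l+1}+W_l\ddot{\mathbf h}_{l+1}.$$

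Also $\|\dot{\mathbf h}_l\|\le\|\dot{\mathbf z}_l\|$, $\|\ddot{\mathbf h}_l\|\le\|\ddot{\mathbf z}_l\|+\|\dot{\mathbf z}_l\|^2$ and $\|\dot W_l\|\le CR_l\|\theta\|/D_l$. Using (20), $D_{l+1}=R_lD_l$ and $D_l\ge1$, downward induction gives

$$\|\dot{\mathbf z}_l\|\le C\|\theta\|/D_l,\qquad \|\ddot{\mathbf z}_l\|\le C\|\theta\|^2/D_l.$$

In particular $|\ddot S|\le C\|\theta\|^2$. Since $\ell''\ge1/2$ and the penalty is convex,

$$\ddot E\ge(c/2-C\beta)\|\theta\|^2.$$

Fix $\beta=\beta(L)$ small enough that this coefficient is positive.

Finally, take $\lambda_l=\lambda$, $\rho=\beta/(2\lambda)$ and $R_l=\rho^{\sigma_l}$. Then (21) holds for small $\lambda$, and Lemma 2(b) completes the proof. ∎

**Proof of (10):** For $L=2$ we have $\dim\theta=2+6+9=17$. Repeat every neuron of layer $l$ exactly $N_l$ times, where $(N_0,N_1,N_2,N_3)=(1,N^2,N,1)$. Divide each weight of $W_l$ by $N_{l+1}$, so that the output is unchanged.

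The replicated weights form the fixed subspace of the permutations of copies. These permutations are orthogonal and preserve every $E_j$, so the subspace is invariant under the updates. On it, the penalty has the coefficients $\lambda_l=\lambda N_l/N_{l+1}$, namely $\lambda/N^2$, $\lambda N$ and $\lambda N$. Condition (21) holds for small $\lambda$ with

$$(R_0,R_1,R_2)=(N\rho^{1/2},\ \rho^{3/4},\ \rho^{9/8}).$$

By Lemma 2(b) the replicated point is attainable, and its squared norm is at least $3N\rho^{9/4}$. ∎

### C. Analysis of Example 2

Constants in this subsection depend only on $k$. For a monomial $\mu$ in the coordinates of $\mathbf y$, let $T(\mu)$ be the set of $b$ for which $\tau_b$ has odd exponent.

*Lemma 4:* On $Z$ the following hold.

(a) The functions $F_1,F_2,y_1,y_2,y_3$ and $\mu F^{\deg\mu}_{a,T(\mu)}$, with $a=1,2,3$ and $\deg\mu=1,2$, are linearly independent.

(b) For $T\ne\emptyset$, the three functions $F^0_{a,T}$ are linearly independent modulo the span of all $\mu F^1_{a',T'}$ with $\deg\mu=1$.

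*Proof:* The $d=k+3$ coordinates restrict to power series on $Z$ with Jacobian rank $d-1$. They are linearly independent. Otherwise $Z$ would be open in its tangent plane $y_1+y_2+y_3=0$, contrary to $2\tanh t\not\equiv\tanh2t$.

The equation $H=0$ is a nontrivial algebraic relation among the exponentials of the coordinates, so these generate a field of transcendence degree at most $d-1$. By Lemma 1, the coordinates are algebraically independent over this field. Every $F^i_{a,T}$ belongs to the field. Hence, in any linear relation, the coefficient of each monomial vanishes separately.

Setting $\boldsymbol\tau=0$ shows that $F_1,F_2$ are independent. It remains to show that a relation $c_0+\sum_ac_aF^i_{a,T}=0$ is trivial when $o=i+|T|\ge1$.

If $T\ne\emptyset$, setting $\boldsymbol\tau=0$ gives $c_0=0$, and we divide the relation by $\prod_{b\in T}\tau_b$. In either case, letting $\boldsymbol\tau\to0$ gives

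$$c_0+\sum_ac_ag^{(o)}(y_a)=0\quad\text{when}\quad t_1+t_2+t_3=0,\quad t_a=\tanh y_a.$$

Now $g^{(o)}$ is a polynomial of exact degree $o+1\ge2$ in $\tanh$. The terms of highest degree give $c_1t_1^{o+1}+c_2t_2^{o+1}+c_3(-t_1-t_2)^{o+1}\equiv0$. Therefore all the coefficients vanish. ∎

Let $J_0$ be the dimension of the span on $Z$ of all functions named in Lemma 4. Choose $\mathbf y^1,\dots,\mathbf y^{J_0}\in Z$ so that evaluation at these points is injective on that span. For $k=0$, we have $J_0=5+9+18=32$, so there are 33 samples.

*Lemma 5:* There are residuals $|r|\le C\alpha$, depending only on the base point, such that $\langle r\mathbf X\rangle=0$ and, for every $\boldsymbol\nu=\boldsymbol\nu_{a,q}$,

$$\langle rg(\boldsymbol\nu\cdot\mathbf X)\rangle=2\lambda u,\qquad \langle rg'(\boldsymbol\nu\cdot\mathbf X)\mathbf X\rangle=\beta\boldsymbol\nu,\qquad \langle rg''(\boldsymbol\nu\cdot\mathbf X)\mathbf X\mathbf X^T\rangle=-\alpha I.\tag{22}$$

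*Proof:* At $\mathbf y^0$ set $r=24(J_0+1)\alpha$. Whatever the other residuals are, $\langle rH\rangle=6\alpha/M=6\lambda u$. By Lemma 4(a), we can choose the others so that $\langle rF_1\rangle=\langle rF_2\rangle=2\lambda u$, $\langle ry_a\rangle=0$, and

$$\big\langle r\mu F^{\deg\mu}_{a,T(\mu)}\big\rangle=\begin{cases}\beta,&\mu\in\{y_a,\tau_1,\dots,\tau_k\},\\-\alpha,&\mu\text{ is the square of a coordinate},\\0,&\text{otherwise}.\end{cases}$$

Then $\langle rF_3\rangle=2\lambda u$ as well. Since $\lambda u\le\alpha$ and $\beta\le\alpha$, the solution can be taken of size $O(\alpha)$.

Put $\varepsilon_b=\boldsymbol\omega_{q_b}\cdot\boldsymbol\xi_b$. Then $g^{(i)}(\boldsymbol\nu\cdot\mathbf X)=\sum_TF^i_{a,T}\,\varepsilon_T$. Under the uniform average $\mathbb E_\xi$, the blocks are independent and

$$\mathbb E_\xi\boldsymbol\xi_b=0,\quad \mathbb E_\xi\boldsymbol\xi_b\boldsymbol\xi_b^T=I,\quad \mathbb E_\xi\varepsilon_b\boldsymbol\xi_b=\boldsymbol\omega_{q_b},\quad \mathbb E_\xi\varepsilon_b\boldsymbol\xi_b\boldsymbol\xi_b^T=0.$$

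Thus, in the block of (22) carrying the monomial $\mu$, only $T=T(\mu)$ survives. The prescribed averages give (22). ∎

Take $\alpha$ small enough that $|r|\le1/4$, and define the targets by (13). Equations (15) and (22) show that $\mathbf w^*$ is stationary. The zero neurons do not contribute to $\dot S$, and $\langle r\mathbf X\rangle=0$. They therefore form a separate Hessian block $2\lambda I$, and we omit them below.

Write the variations as $\dot u_{a,q}=\varphi_{a,q}$ and $\dot{\mathbf v}_{a,q}=s\boldsymbol\psi_{a,q}$. Let $\bar\varphi_a$ be the mean over cluster $a$, let $\varphi^\circ_{a,q}=\varphi_{a,q}-\bar\varphi_a$, and put $\Delta=\langle\dot S^2\rangle^{1/2}$.

*Lemma 6:* If $\alpha$ is sufficiently small, then

$$\ddot E\ge\tfrac14\Delta^2+2\lambda\|\varphi\|^2+\alpha u\|\boldsymbol\psi\|^2-2\beta\sqrt{k+1}\,\|\varphi^\circ\|\,\|\boldsymbol\psi\|.\tag{23}$$

If $k\ge1$, then also $\|\varphi^\circ\|\le C\Delta$.

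*Proof:* By (16) and (22),

$$\ddot E\ge\tfrac12\Delta^2+2\lambda\|\varphi\|^2+\alpha u\|\boldsymbol\psi\|^2-2\beta\sum_{a,q}\varphi_{a,q}\,\boldsymbol\nu_{a,q}\cdot\boldsymbol\psi_{a,q}.$$

Since $\|\boldsymbol\nu_{a,q}\|^2=k+1$, the part of the sum involving $\varphi^\circ$ gives the last term of (23).

To treat the means, let $\bar\psi_{a,c}$ be the cluster mean of coordinate $c\le3$ of $\boldsymbol\psi_{a,q}$. Let $\tilde\psi_{a,b}$ be the cluster mean of the inner product of its $b$-th block with $\boldsymbol\omega_{q_b}$. Then

$$\mathbb E_\xi\dot S=N\sum_a\bar\varphi_aF_a+M\sum_a\Big(\sum_c\bar\psi_{a,c}\,y_cF^1_{a,\emptyset}+\sum_b\tilde\psi_{a,b}\,\tau_bF^1_{a,\{b\}}\Big).$$

This has absolute value at most $C\Delta$ at each base point. At the points in $Z$ we substitute $F_3=-F_1-F_2$, and Lemma 4(a) gives

$$N|\bar\varphi_a-\bar\varphi_3|,\quad M|\bar\psi_{a,c}|,\quad M|\tilde\psi_{a,b}|\ \le\ C\Delta.$$

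At $\mathbf y^0$ we have $F_1=F_2=0$ and $F_3=1/(4M)$, so $N|\bar\varphi_3|\le CM\Delta$. As $M\ge1$, the same bound holds for each $\bar\varphi_a$. Hence

$$\Big|\sum_{a,q}\bar\varphi_a\,\boldsymbol\nu_{a,q}\cdot\boldsymbol\psi_{a,q}\Big|=N\Big|\sum_a\bar\varphi_a\Big(\bar\psi_{a,a}+\sum_b\tilde\psi_{a,b}\Big)\Big|\le C\Delta^2.$$

The constant does not depend on $\alpha$, and $\beta\le\alpha$. This proves (23) for small $\alpha$.

Now let $k\ge1$. For $T\ne\emptyset$ define the tensors

$$Y_T(\mathbf y)=\mathbb E_\xi\Big[\dot S\bigotimes_{b\in T}\boldsymbol\xi_b\Big],\qquad \Phi_{a,T}=\sum_q\varphi_{a,q}\bigotimes_{b\in T}\boldsymbol\omega_{q_b}.$$

The entries of all the tensors $\bigotimes_{b\in T}\boldsymbol\xi_b$ are orthonormal functions of $\xi$. Bessel's inequality gives $\sum_T\langle\|Y_T\|^2\rangle\le\Delta^2$.

Furthermore, $Y_T$ equals $\sum_aF^0_{a,T}\Phi_{a,T}$ plus a combination of the functions $\mu F^1_{a',T'}$, $\deg\mu=1$, with coefficients independent of $\mathbf y$. Applying Lemma 4(b) to each entry gives $\|\Phi_{a,T}\|^2\le C\langle\|Y_T\|^2\rangle$, with $C$ independent of $P$.

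Finally, Parseval's identity for the $k$-fold tensor power of the Hadamard matrix reads

$$N\|\varphi^\circ\|^2=\sum_a\sum_{T\ne\emptyset}K^{|T|}\|\Phi_{a,T}\|^2.$$

Since $K^{|T|}\le N$, we obtain $\|\varphi^\circ\|^2\le C\Delta^2$. ∎

**Proof of (11):** Take $k=0$ and $\beta=\alpha$. The subspace on which the neurons of each cluster coincide is invariant under the updates. On it $\varphi^\circ=0$, so (23) is positive definite and $\mathbf w^*$ is attainable.

By (15), $s^2\asymp N^{-1/2}\lambda^{-3/2}$. Choose $N=\lfloor\min\{n/3,c\lambda^{-3}\}\rfloor$ with $c$ small. For small $\lambda$ we have $N\ge1$ and $s\ge1$, so (A1) holds. Moreover $Ns^2\asymp\Gamma_0(n)$. ∎

**Proof of (12):** We construct an attracting point for each of the two terms, and then take the example with the larger norm.

For the first term, take $k=0$ and $\beta=\sqrt{\alpha\lambda u}\le\alpha$. Since $\beta^2<2\lambda\alpha u$ and $\|\varphi^\circ\|\le\|\varphi\|$, (23) is positive definite. Here $s^2\asymp N^{-3/4}\lambda^{-5/4}$. The choice $N=\lfloor\min\{n/3,c\lambda^{-5/3}\}\rfloor$ gives $s\ge1$ and $Ns^2\asymp\Gamma_1(n)$.

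For the second term, put

$$n'=\min\{n,J,\lambda^{-7/3+\delta}\},\qquad k=\lceil4/\delta\rceil,\qquad C_k=2^k(J_0+1).$$

If $n'<2^kC_k$, use the construction for (11) with $N=1$. Then $\varphi^\circ$ always vanishes, so the point is attracting. Its squared norm is at least $c\lambda^{-3/2}\ge c_\delta\Gamma_2(n')$.

Otherwise, let $N=P^k$ be the largest power of $2^k$ with $C_kN\le n'$. The example then uses at most $n$ neurons and at most $J$ samples, and $N\asymp n'$. Take $\beta=c\min\{1,\sqrt u\}$ with $c=c(k)\le\alpha$ small. By Lemma 6, the last term of (23) has absolute value at most

$$C\beta\Delta\|\boldsymbol\psi\|\le\tfrac14\Delta^2+\tfrac12\alpha u\|\boldsymbol\psi\|^2.$$

The Hessian is therefore positive definite. By (15),

$$s^2\asymp\min\{N^{-1/2}\lambda^{-3/2},\ N^{-3/4}\lambda^{-7/4}\}\ge\lambda^{-3\delta/4},$$

whereas $K\le N^{1/k}\le\lambda^{-7\delta/12}$. Thus $s^2\ge K$ for $\lambda\le\lambda_\delta$, and (A1) holds. By Lemma 2(b) the point is attracting, and $\|\mathbf w^*\|^2\ge3Ns^2\ge c_\delta\Gamma_2(n')$. ∎
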